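\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\SAP}{\mathrm{GapSAP}}
\newcommand{\head}[1]{\vspace{6pt}\noindent\textbf{#1}~~}

\title{Learning Uniquely Optimal Fair Clusters from Demonstrations\\ Is a Lattice Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair clustering minimizes a cost subject to constraints on how many members of each group a cluster contains. We ask when such a clustering can be learned from an expert if the constraint is arbitrary and unknown, the groups overlap, and the clusters have no margin. We assume that the expert's optimum is unique and that demonstrations reveal the true clusters of uniformly random nodes. Let $n$ be the number of nodes, and let $F$ be the number of groups plus the number of bits of cost data per node. For $F$ up to $(\log n)^{3-o(1)}$, we give a polynomial-time algorithm that recovers all but an $\epsilon$ fraction of the $k$ clusters, using $\poly(\log n)$ demonstrations when $k$ and $\epsilon$ are fixed. Under a subexponential learning with errors assumption, the exponent $3$ is optimal. For unrestricted $F$, an efficient learner with $\poly(k,F,\log n,1/\epsilon)$ demonstrations exists if and only if the subspace avoiding problem, a generalization of the shortest lattice vector problem, can be efficiently decided with a polynomial gap.
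\end{abstract}

\section{Introduction}
Clustering is used to form teams and allocate services, and the resulting clusters are expected to treat demographic groups fairly. Designers often find it easier to show fair clusters than to specify a fairness metric. Galhotra, Saisubramanian and Zilberstein~\cite{GSZ} therefore proposed to learn fair clusters from an expert's demonstrations. They estimate the thresholds of three candidate constraints from $\Theta(\log n)$ demonstrations and pass them to existing solvers. For a constraint that has no solver, they recover the clusters under a margin assumption: every node is closer to all nodes of its own cluster than to any other node.

The cases that motivate demonstrations are not covered by these guarantees. The intended constraint may combine requirements on many overlapping groups, and it need not be convex or appear on any list. A constraint that changes the solution also tends to separate nearby nodes, which destroys the margin. Information is not the obstacle, since a unique optimum is specified by a small table of counts. The obstacle is that turning counts into clusters is an integer program. \emph{When can an expert's fair clusters be learned efficiently from a few demonstrations, whatever the constraint may be?}

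We answer this question for experts whose optimum is unique and whose demonstrations give the true clusters of random nodes. The answer is governed by lattice approximation. The reason is a combinatorial fact. If no exchange of nodes between two clusters preserves their counts, then a small random sample admits no such exchange \emph{even when each node may be used many times}. The sample therefore satisfies a much stronger condition than the population does, and approximate lattice algorithms can exploit it.

Let $F$ count the groups and the bits of cost data per node. The paper makes three contributions: (1) a polynomial-time learner for $F\le c\log^3n/(\log\log n)^2$ that uses $k^2\epsilon^{-1}\poly(\log n)$ demonstrations when $k,1/\epsilon\le n^{1/10}$, with no margin, candidate constraints or solver (Theorem~\ref{thm:main}); (2) a proof, under a subexponential learning with errors (LWE) assumption, that $(\log n)^{3+\theta}$ groups defeat every polynomial-time learner for each $\theta>0$, even with $n/100$ labeled nodes (Theorem~\ref{thm:lwe}); and (3) an equivalence, for unrestricted $F$, between efficient learning from few demonstrations and a worst-case lattice problem with a polynomial gap (Theorem~\ref{thm:equiv}).

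\section{Background and Related Work}

\head{Fair Clustering} Balance constraints were introduced in~\cite{CKLV} and extended to overlapping groups in~\cite{BCFN}. Least-squares assignments with prescribed cluster sizes are weighted Voronoi partitions~\cite{AHA}, and the same holds within each of several disjoint groups. A common way to handle $g$ overlapping groups is to split them into disjoint types~\cite{HJV}, of which there can be $2^g$.

\head{Clustering with an Oracle} Same-cluster queries give exact recovery under a margin~\cite{AKB} and near-optimal cost without one~\cite{ABJK}. Gamlath, Huang and Svensson~\cite{GHS} recover most of an optimal $k$-means clustering with no quantitative margin. Their optimum is unconstrained, so every node goes to its nearest center. Ours need not follow any geometric rule.

\head{Sets Determined by Their Counts} Halfspaces are determined by their linear statistics~\cite{Chow}, but other sets can be too~\cite{FLRS}. Proximity theorems place an integer optimum with $F$ zero-one constraints within distance $F^{O(F)}$ of a linear programming optimum~\cite{EW}. Like the reduction to types, this bound is vacuous once $F$ exceeds $\log_2 n$. We know of no earlier efficient learner for arbitrary count constraints beyond that range.

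\head{Lattices} For a lattice $\Lambda$ of rank $r$, let $\lambda_1(\Lambda)$ be the Euclidean length of a shortest nonzero vector. The dual $\Lambda^*$ consists of the vectors in $\operatorname{span}\Lambda$ whose inner products with $\Lambda$ are integers. We use the following standard facts.
\begin{itemize}
\item[(L1)] A sublattice of $\Z^s$ has determinant at least $1$. The integer kernel of a zero-one $F\times s$ matrix has determinant at most $s^{F/2}$.
\item[(L2)] If $0\ne w\in\Lambda^*$, then $\Lambda\cap w^\perp$ has rank $r-1$ and determinant at most $\|w\|\det\Lambda$.
\item[(L3)] If $\Gamma$ is a subspace spanned by vectors of $\Lambda$ and $\pi$ is the orthogonal projection onto $\Gamma^\perp$, then $\pi\Lambda$ is a lattice with dual $\Lambda^*\cap\Gamma^\perp$.
\item[(L4)] $\lambda_1(\Lambda)\le\sqrt r(\det\Lambda)^{1/r}$ (Minkowski), and every point of $\operatorname{span}\Lambda$ is within $r/\lambda_1(\Lambda^*)$ of $\Lambda$~\cite{Ban}.
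\item[(L5)] For an integer $\beta\ge2$, a nonzero lattice vector of length at most $(2\beta)^{2r/\beta}\lambda_1(\Lambda)$ can be found deterministically in time $2^{O(\beta)}$ times a polynomial in the input length~\cite{GN,ALNS,MV}.
\end{itemize}

We also use a gap version of the \emph{subspace avoiding problem} of Bl\"omer and Naewe~\cite{BN}. An instance of $\SAP_c$ consists of a basis of a lattice $\Lambda\subseteq\Z^r$, a rational subspace $E$ and an integer $d\ge1$. Let $S$ be its bit length. The answer is yes if some $v\in\Lambda\setminus E$ has $\|v\|\le d$, and no if every $v\in\Lambda\setminus E$ has $\|v\|>S^cd$. The case $E=\{0\}$ is the gap shortest vector problem. No polynomial-time algorithm is known for any constant $c$.

\section{Problem Formulation}
\noindent\textbf{Problem Statement:} An expert holds a clustering $\gamma:V\to[k]$ of $n$ known nodes, with clusters $C_1,\dots,C_k$. From demonstrations, the learner must output $\hat\gamma:V\to[k]$ that differs from $\gamma$ on at most $\epsilon n$ nodes.

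\begin{assumption}\label{as:demo}
The demonstrations together reveal $\gamma(x)$ for $m$ independent uniform nodes $x$.
\end{assumption}
These are the globally informative demonstrations of~\cite{GSZ}. We count labeled nodes, so demonstrations may have constant size. One ordinary demonstration on all $m$ nodes carries the same information up to renaming the clusters.

A \emph{profile} is a map $\phi:V\to\{0,1\}^F$ whose first coordinate is always $1$. The other coordinates record group memberships or binary digits of numerical data. The \emph{table} of a clustering lists the $k$ vectors $\sum_{x\in C_i}\phi(x)$.

\begin{definition}
Fix $i<j$, and put $y_x=1$ on $C_i$ and $y_x=-1$ on $C_j$. An \textbf{$M$-exchange} for $\phi$ is a nonzero $z\in\{0,\dots,M\}^{C_i\cup C_j}$ with $\sum_xz_xy_x\phi(x)=0$. A set $U\subseteq C_i\cup C_j$ is \textbf{$M$-rigid} if it supports no $M$-exchange.
\end{definition}
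A $1$-exchange is a set of nodes that can switch sides without changing the table.

\begin{definition}
The clustering $\gamma$ is \textbf{determined} by a list $\Phi$ of profiles with $D$ \textbf{exceptions} if there is a set $V_0$ of at most $D$ nodes such that, for all $i<j$, the set $(C_i\cup C_j)\setminus V_0$ is $1$-rigid for some $\phi_{ij}\in\Phi$.
\end{definition}
The learner knows $\Phi$ and $k$. It does not know $V_0$, the profiles $\phi_{ij}$ or the expert's constraint.

\subsection{Fairness and Interpretability Constraints}
Suppose there are $g$ groups, which may overlap. A \emph{count constraint} is any condition on the cluster sizes and on the number of members of each group in each cluster. The group fairness, equal representation and interpretability constraints of~\cite{GSZ} are count constraints. So is every Boolean combination of them, with any thresholds.

\begin{table}[h]
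\centering
\begin{tabular}{|l|c|c|}\hline
Objective & $F$ & $|\Phi|$\\\hline\hline
Any function of the counts & $1+g$ & $1$\\\hline
$k$-means, $r$ integer coordinates of $b$ bits & $1+g+rb$ & $1$\\\hline
$k$-median, centers in $V$, $b$-bit integer distances & $1+g+2b$ & $\le n^2$\\\hline
$k$-center, same data, ties broken by total distance & $3+g+2b$ & $\le n^4$\\\hline
\end{tabular}
\caption{Objectives covered, each under an arbitrary count constraint.}\label{tab}
\end{table}

\begin{proposition}\label{prop}
Suppose the expert's partition is the only optimal one for an objective in Table~\ref{tab} under some count constraint. Then it is determined with $k$ exceptions by a list $\Phi$ that has the stated parameters and does not depend on the constraint.
\end{proposition}
\begin{proof}
Every profile contains the constant and the group indicators. For $k$-means, add the digits of the coordinates; the cost $\sum_x\|x\|^2-\sum_i\|\sum_{x\in C_i}x\|^2/|C_i|$ is then a function of the table. For $k$-median, take one profile for each pair of centers $(u,v)$ and add the digits of the distances to $u$ and to $v$. For $k$-center, also enumerate the radius and add two bits indicating whether these distances exceed it.

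Let $V_0$ contain one node of each nonempty cluster. Let $\phi_{ij}$ correspond to the expert's centers for $C_i,C_j$ and to the optimal radius. A $1$-exchange that avoids $V_0$ would give a different feasible partition that is at least as good.
\end{proof}
Some assumption on ties is necessary: an arbitrary bisection of $n$ identical nodes cannot be learned from $o(n)$ labels.

\section{Solution Approach}
\subsection{Naive algorithm}
One could enumerate the $(n+1)^{kF}$ tables, solve an integer program for each, and keep a solution that fits the demonstrations. This takes superpolynomial time. One could instead fit a geometric rule, but the pattern that determines a clustering can be arithmetic.

\begin{example}
Give each node an integer, and let the profile list its digits. For a secret $q>n$, suppose the integers are $1$ modulo $q$ on $C_1$ and $-1$ modulo $q$ on $C_2$. Switching $t$ nodes, $1\le t\le n$, changes the sum over $C_1$ by $-t\not\equiv0\pmod q$. The clustering is thus determined, although the clusters may interleave arbitrarily along the line.
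\end{example}

\subsection{Proposed Algorithm}
Our algorithm separates each pair of clusters by boosting a weak learner of the following kind.

\begin{definition}
An \textbf{$(M,\eta,L)$-weak learner} receives a profile $\phi$, a labeled set $U$ and a distribution $P$ on $U$. It outputs a random function $h:V\to[-1,1]$ from a class of at most $2^L$ functions that depends only on $\phi$. If $U$ is $M$-rigid, then $\E_h\E_{x\sim P}[y_xh(x)]\ge\eta$.
\end{definition}

The weak learner is built on Algorithm~\ref{alg:proj}. Let $B$ be the least positive integer with $B\ge F\log_2(8B)$, so that $B=O(F\log2F)$, and let $s=64B^2$. The algorithm starts from all integer relations among $s$ profile vectors and imposes further equations in two ways. The first discards an outlier, adapting the outlier removal of~\cite{BFKV}. The second uses a short dual vector, which represents an approximate congruence satisfied by the data. Its subroutine \textsc{ShortDual} is given in Lemma~\ref{lem:dual}.

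\begin{algorithm}[h]
\caption{Label-free Projection}\label{alg:proj}
\begin{algorithmic}[1]
\REQUIRE Nodes $x_1,\dots,x_s$, profile $\phi$
\STATE $\Lambda\leftarrow\{z\in\Z^s:\sum_iz_i\phi(x_i)=0\}$
\LOOP
\STATE $Q\leftarrow$ orthogonal projection onto $(\operatorname{span}\Lambda)^\perp$
\IF{$1/(16B)<Q_{ii}<1$ for some $i$}
\STATE $\Lambda\leftarrow\{z\in\Lambda:z_i=0\}$ for the first such $i$ \COMMENT{outlier step}
\ELSIF{\textsc{ShortDual}$(\Lambda)$ returns a vector $w$}
\STATE $\Lambda\leftarrow\Lambda\cap w^\perp$ \COMMENT{dual step}
\ELSE
\RETURN $Q$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The weak learner picks a uniform position $i\in[s]$ and draws $x_l\sim P$ independently for $l\ne i$. To evaluate $h$ at $x$, it sets $x_i=x$, runs Algorithm~\ref{alg:proj} and returns
\begin{equation}\label{eq:h}
h(x)=\frac1\kappa\sum_{l\ne i}Q_{il}\,y_{x_l},\qquad\kappa=\lceil2\sqrt B\rceil.
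\end{equation}
Algorithm~\ref{alg:learn} applies standard boosting~\cite{FS} for $\tau=\lfloor16\eta^{-2}\ln m\rfloor+1$ rounds. For $i<j$, we say that $i$ beats $j$ at $x$ if $f_{ij}(x)>0$, and that $j$ beats $i$ otherwise.

\begin{algorithm}[h]
\caption{Clusters from Demonstrations}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE $m$ labeled nodes, list $\Phi$, weak learner, failure probability $\delta$
\FOR{each pair $i<j$}
\STATE $U\leftarrow$ demonstrated nodes of $C_i\cup C_j$; \ $f_{ij}\leftarrow0$
\FOR{each $\phi\in\Phi$, provided $U\ne\emptyset$}
\STATE $W(x)\leftarrow1$ for $x\in U$
\FOR{$t=1,\dots,\tau$}
\STATE Call the weak learner on $P\propto W$ until it returns $h_t$ with $\E_P[y_xh_t(x)]\ge\eta/2$; abandon $\phi$ after $\lceil(2/\eta)\ln(3k^2\tau/\delta)\rceil$ failed calls in this round
\STATE $W(x)\leftarrow W(x)(1-\eta y_xh_t(x)/4)$ for $x\in U$
\ENDFOR
\STATE If $\phi$ was not abandoned, $f_{ij}\leftarrow\sum_th_t$
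\ENDFOR
\ENDFOR
\RETURN $\hat\gamma(x)=$ the index that beats all others at $x$, or $1$ if there is none
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.} Algorithm~\ref{alg:proj} makes at most $s$ iterations, each in time $2^{O(\beta)}\poly(s)$ for block size $\beta$. Algorithm~\ref{alg:learn} needs polynomially many weak hypotheses and evaluations. We will take $\beta=\lceil\log_2n\rceil$, so the total time is polynomial.

\section{Theoretical Analysis}
We first show that random samples are rigid and analyze the two algorithms. We then prove the lower bound and the equivalence. Assumption~\ref{as:demo} is in force throughout.

\subsection{Rigidity of Demonstrations}
The rank argument in the next lemma is the one used to bound the Sperner capacity of a digraph~\cite{CFGLS,Alon}. The conclusion parallels the classical bound on the Davenport constant (see~\cite{AGP}), with $M$ in place of the exponent of the group.

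\begin{lemma}\label{lem:zero}
A $1$-rigid set of at most $n$ nodes supports at most $MF\ln(2Mn+1)$ $M$-exchanges with pairwise disjoint supports.
\end{lemma}
\begin{proof}
Let $z^1,\dots,z^N$ be such exchanges and let $M_t=\max_xz^t_x$. By $1$-rigidity, $2\le M_t\le M$. For $1\le l\le M_t$, define
\[
Z_{t,l}=\{x:z^t_x\ge l\}\ne\emptyset,\qquad u_{t,l}=\sum_{x\in Z_{t,l}}y_x\phi(x).
\]
Since $\sum_lu_{t,l}=0$, the partial sum $p_t(l)=u_{t,1}+\dots+u_{t,l}$ is well defined for $l$ modulo $M_t$. The map $(l_1,\dots,l_N)\mapsto\sum_tp_t(l_t)$ on $\prod_t\Z_{M_t}$ takes integer values in $[-Mn,Mn]^F$. It therefore has a fiber $X$ with $|X|\ge\prod_tM_t/(2Mn+1)^F$.

Suppose distinct $l,l'\in X$ satisfy $l'_t-l_t\in\{0,1\}$ modulo $M_t$ for every $t$. Represent $l_t$ in $\{0,\dots,M_t-1\}$. The sets $Z_{t,l_t+1}$ with $l'_t\ne l_t$ are disjoint, and their vectors $u_{t,l_t+1}$ sum to zero. Their union is a $1$-exchange, a contradiction.

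Let $A_t$ be the real $M_t\times M_t$ matrix with $1$ at each position $(l,l)$, with $-1$ at each position $(l,l+1\bmod M_t)$, and with zeros elsewhere. It has rank $M_t-1$. By the previous paragraph, the $X\times X$ submatrix of $A_1\otimes\dots\otimes A_N$ is the identity. Hence $|X|\le\prod_t(M_t-1)$, and
\[
(2Mn+1)^F\ge\prod_t\frac{M_t}{M_t-1}\ge e^{N/M}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:boost}
Let $\gamma$ be determined by $\Phi$ with $D$ exceptions. Given an $(M,\eta,L)$-weak learner with $L\ge1$, Algorithm~\ref{alg:learn} errs on at most $\epsilon n$ nodes with probability at least $1-\delta$, provided that
\begin{equation}\label{eq:cond}
m\ge\frac{k^2(L\tau+\ln|\Phi|)+\ln(3/\delta)}{\epsilon},\qquad
n\ge\frac{6m}{\delta}\Big(D+k^2MF\ln(2Mn+1)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Call a set of nodes \emph{bad} if it supports an $M$-exchange for $\phi_{ij}$ for some pair $i<j$. Cut a random ordering of $V$ into $\lfloor n/m\rfloor\ge n/(2m)$ blocks of size $m$. At most $D$ blocks meet $V_0$. By Lemma~\ref{lem:zero}, at most $k^2MF\ln(2Mn+1)$ of the others are bad. Each block is a uniform $m$-subset, so such a subset is bad with probability at most $\delta/3$. The set of demonstrated nodes extends to a uniform $m$-subset, and the same bound applies to it.

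Suppose that it is not bad. For $\phi=\phi_{ij}$, the correlation of a weak hypothesis is at most $1$ and has mean at least $\eta$, so each call succeeds with probability at least $\eta/2$. Thus no $\phi_{ij}$ is abandoned, except with probability $\delta/3$.

In any completed run, the total weight ends at most $me^{-\eta^2\tau/8}$. Since $1-u\ge e^{-u-u^2}$ for $|u|\le1/2$, a node with $y_x\sum_th_t(x)\le0$ would end with weight at least $e^{-\eta^2\tau/16}$. The choice of $\tau$ rules this out. Hence $\hat\gamma$ agrees with all demonstrations.

There are at most $(|\Phi|2^{L\tau})^{k^2}$ possible outputs. One that errs on more than $\epsilon n$ nodes agrees with the demonstrations with probability at most $e^{-\epsilon m}$. A union bound contributes the last $\delta/3$.
\end{proof}

\subsection{Guarantee for the Proposed Algorithm}
Applying (L5) in rank $s$ would lose too much. The small determinant lets us work in a much lower rank.

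\begin{lemma}\label{lem:dual}
Let $1\le j\le s$ and $\beta\ge2$ be integers, and put $\alpha=(2\beta)^{2j/\beta}$ and $R=2\alpha\sqrt j\,2^{B/j}$. There is a deterministic algorithm \textsc{ShortDual} that, given a nonzero lattice $\Lambda\subseteq\Z^s$ with $\det\Lambda\le2^B$, either returns a nonzero $w\in\Lambda^*$ with $\|w\|\le1/2$ or correctly reports that $\lambda_1(\Lambda^*)\ge1/R$. Its running time is $2^{O(\beta)}$ times a polynomial.
\end{lemma}
\begin{proof}
Compute an echelon basis $b_1,\dots,b_r$, in which each $b_i$ is nonzero in a coordinate where all earlier vectors vanish. The distance $g_i$ from $b_i$ to the span of the earlier vectors is at least $1$, and $\prod_ig_i\le2^B$.

We maintain a subspace $\Gamma$ spanned by vectors of $\Lambda$, with the invariant that every dual vector shorter than $1/R$ is orthogonal to $\Gamma$. Initially $\Gamma=\{0\}$. Let $\pi$ project onto $\Gamma^\perp$.

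While $\pi\Lambda$ has rank greater than $j$, take the first $j$ indices $i$ with $\pi b_i\notin\operatorname{span}(\pi b_1,\dots,\pi b_{i-1})$. The Gram--Schmidt lengths of these $j$ vectors are at most the corresponding $g_i$, so they generate a lattice of determinant at most $2^B$. By (L4) and (L5), we find $v\in\Lambda$ with $0<\|\pi v\|\le R$. For a dual vector $w$ shorter than $1/R$, the integer $\langle w,v\rangle=\langle w,\pi v\rangle$ has absolute value below $1$, so it is zero. We may therefore add $v$ to $\Gamma$. Throughout, $\det(\Lambda\cap\Gamma)\le R^s$, so $\Gamma$ can be stored with polynomially many bits.

When the rank is at most $j$, apply (L5) to $\Lambda^*\cap\Gamma^\perp$, using (L3). Return the resulting vector if its length is at most $1/2$. Otherwise $\lambda_1(\Lambda^*\cap\Gamma^\perp)>1/(2\alpha)\ge1/R$, and the invariant gives $\lambda_1(\Lambda^*)\ge1/R$.
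\end{proof}

\begin{lemma}\label{lem:weak}
The rule \eqref{eq:h} is an $(M,\eta,L)$-weak learner with $M=\lceil7s^2R\rceil$, $\eta=1/(32B\kappa)$ and $L=O(s\log n)$.
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg:proj} on any $s$ nodes. By (L1), the initial determinant is at most $(8B)^F\le2^B$, and the determinant never falls below $1$. Let $e_i$ be the $i$th unit vector. An outlier step intersects $\Lambda$ with $w^\perp$ for $w=(I-Q)e_i\in\Lambda^*$, where $\|w\|^2=1-Q_{ii}$. By (L2), it multiplies the determinant by at most $e^{-1/(32B)}$. A dual step multiplies it by at most $1/2$. So there are at most $32B^2$ outlier steps and at most $B$ dual steps. As $F+B+32B^2<s$, the lattice never becomes zero.

Consider the final $\Lambda$ and $Q$, and let $T=\{i:Q_{ii}<1\}$, which is nonempty. For $i\notin T$, we have $Qe_i=e_i$, and every vector of $\Lambda$ vanishes at $i$. For $i\in T$, we have $Q_{ii}\le1/(16B)$. Each step raises the trace of $Q$ by one, and each outlier step places a new index outside $T$. Therefore
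\begin{equation}\label{eq:trace}
\sum_{i\in T}Q_{ii}\le F+B\le2B.
\end{equation}
The sum in \eqref{eq:h} is zero for $i\notin T$. For $i\in T$, its absolute value is at most $\sqrt{sQ_{ii}}\le2\sqrt B$. Hence $|h|\le1$.

Now let the nodes come from an $M$-rigid set. Put $y_i=y_{x_i}$, and let $y'$ equal $y$ on $T$ and zero elsewhere. We claim that $|(Qy')_i|\ge1/2$ for some $i\in T$. Otherwise the vector $u=(I-Q)y'\in\operatorname{span}\Lambda$ has $1/2<y_iu_i<3/2$ on $T$. Since $\lambda_1(\Lambda^*)\ge1/R$, fact (L4) gives $z\in\Lambda$ within $sR$ of $4sRu$. Then $sR<y_iz_i<7sR$ on $T$, and $z$ vanishes off $T$. Adding the multiplicities $y_iz_i$ over repeated nodes gives an $M$-exchange, a contradiction.

For the index given by the claim, $1/2\le|\langle Qe_i,Qy'\rangle|\le\|Qy'\|/\sqrt{16B}$. So $\|Qy'\|^2\ge4B$, and by \eqref{eq:trace},
\[
\sum_i\sum_{l\ne i}Q_{il}y_iy_l=\|Qy'\|^2-\sum_{i\in T}Q_{ii}\ge2B.
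\]
When the test node is drawn from $P$, the sequence $x_1,\dots,x_s$ is independent of the uniform position $i$. Thus $\E[y_xh(x)]\ge2B/(s\kappa)=\eta$. Finally, $h$ is specified by a position and $s-1$ labeled nodes, which bounds $L$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for large $n$. Let $\gamma$ be determined, with at most $\sqrt n$ exceptions, by a list of $\poly(n)$ profiles of length
\[
F\le c\,\frac{\log^3n}{(\log\log n)^2},
\]
and let $k,1/\epsilon,1/\delta\le n^{1/10}$. From $m=O\big(k^2\epsilon^{-1}(F\log2F)^5\log^2n\big)$ labeled nodes, Algorithm~\ref{alg:learn} runs in time $\poly(n)$ and errs on at most $\epsilon n$ nodes with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $\ell=\log_2n$, so that $B=O(c\ell^3/\log\ell)$. In Lemma~\ref{lem:dual}, take $\beta=\lceil\ell\rceil$ and $j=\lceil8B/\ell\rceil$. Then $2^{B/j}\le n^{1/8}$ and $\log\alpha=O(1+B\log\ell/\ell^2)=O(1+c\ell)$. For small $c$ this gives $R\le n^{1/4}$.

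Lemma~\ref{lem:weak} now gives $M\le n^{1/4}\poly(\ell)$, $\eta^{-2}=O(B^3)$ and $L=O(B^2\ell)$. The first condition in \eqref{eq:cond} holds for some $m=O(k^2\epsilon^{-1}B^5\ell^2)$. For this $m$, the right side of the second condition is at most $n^{0.4}(n^{0.5}+n^{0.45})\poly(\ell)\le n$. Apply Lemma~\ref{lem:boost}.
\end{proof}

\subsection{A Matching Lower Bound}
An \emph{equal representation instance} is a family of groups for which exactly one partition of $V$ into two clusters splits every group evenly. The expert holds this partition, and the learner knows the constraint. By Proposition~\ref{prop}, the partition is determined by a single profile with two exceptions.

\begin{lemma}\label{lem:gadget}
Let $N$ be a power of two, $a_1,\dots,a_N\in\{0,1\}^G$, $y\in\{\pm1\}^N$ and $\Delta=\sum_xy_xa_x$. From the $a_x$ and $\Delta$ alone, one can efficiently add $2N$ nodes with fixed labels and define $G+2\log_2N+1$ groups such that:
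\begin{enumerate}
\item[(i)] If no nonempty subfamily of the vectors $y_xa_x$ sums to zero, the result is an equal representation instance whose partition is given by the labels.
\item[(ii)] If $y$ is uniform and independent of the $a_x$, and $m+G\log_2(2N+1)\le N/10$, then any learner given the groups and $m$ labeled nodes errs on at least $N/4$ of the first $N$ nodes with probability $1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add nodes $v^+_1,\dots,v^+_N$ labeled $1$ and $v^-_1,\dots,v^-_N$ labeled $-1$. For powers of two $t$, create the groups
\[
\{v^+_1,\dots,v^+_t,v^-_1,\dots,v^-_t\}\quad(t\le N),\qquad
\{v^+_{t+1},\dots,v^+_{2t},v^-_1,\dots,v^-_t\}\quad(t<N).
\]
For each $f\in[G]$, create a group containing the nodes $x$ with $a_{x,f}=1$ and the first $|\Delta_f|$ new nodes whose label is opposite to the sign of $\Delta_f$. The labels split every group evenly.

Let $y'$ be any labeling that does so, normalized to be $1$ on $v^+_1$. By induction on $t$, it agrees with the fixed labels on all new nodes. The last $G$ groups then force $\sum_xy'_xa_x=\Delta$. So the vectors $y_xa_x$ with $y'_x\ne y_x$ sum to zero, which proves (i).

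For (ii), fix the $a_x$, the learner's coins and the demonstrated positions. The output then takes at most $2^m(2N+1)^G\le2^{N/10}$ values. By Hoeffding's inequality, each is within Hamming distance $N/4$ of $y$ with probability at most $e^{-N/8}$.
\end{proof}

\begin{assumption}[Subexponential LWE]\label{as:lwe}
Fix any $\theta'>0$. For $N$ a power of two, let $q=N^2$ and $r=\lceil(\log_2N)^{2+\theta'}\rceil$. Draw $\mathbf s,u_1,\dots,u_N$ uniformly from $\Z_q^r$ and errors $\nu_x$ from the discrete Gaussian of width $r$, all independently. No $\poly(N)$-time algorithm distinguishes the pairs $(u_x,\langle u_x,\mathbf s\rangle+\nu_x\bmod q)$ from uniform pairs with constant advantage.
\end{assumption}
This is Regev's problem~\cite{Reg} with a subexponential modulus, and the assumption is stronger than the usual polynomial hardness. The standard lattice attacks take time exponential in roughly $r/\log q$, which is superpolynomial in $N$. Basing hardness of learning on lattice encryption follows~\cite{KS}.

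\begin{theorem}\label{thm:lwe}
Under Assumption~\ref{as:lwe}, for every $\theta>0$ there is no polynomial-time learner that, on every equal representation instance with at most $(\log n)^{3+\theta}$ groups, uses at most $n/100$ labeled nodes and errs on at most $n/20$ nodes with probability $2/3$.
\end{theorem}
\begin{proof}
Take $\theta'=\theta/2$. Given pairs $(u_x,b_x)$, draw $y$ uniformly, and let $a_x$ list the digits of $u_x$ and of $b_x+(r^2+1)y_x\bmod q$. Apply Lemma~\ref{lem:gadget}. This gives $n=3N$ nodes and $O(r\log N)\le(\log n)^{3+\theta}$ groups. Run the learner within its time and sample bounds, supplying demonstrations from the known labels.

Suppose the pairs are LWE samples. With probability $1-o(1)$, every $|\nu_x|\le r^2$. A nonempty zero-sum subfamily $Z$ would then give
\[
\sum_{x\in Z}(y_x\nu_x+r^2+1)\equiv0\pmod q,
\]
although this sum lies between $1$ and $N(2r^2+1)<q$. So part (i) applies, and the learner errs on at most $n/20<N/4$ nodes with probability $2/3-o(1)$. If the pairs are uniform, the $a_x$ are independent of $y$ and part (ii) applies. Counting errors distinguishes the two cases.
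\end{proof}

\subsection{Equivalence for Any Number of Groups}
Algorithm~\ref{alg:proj} needs actual short vectors. We now build a weak learner from yes/no answers alone. It first distinguishes true labels from random ones. A hybrid argument then turns the distinguisher into a predictor, as in~\cite{Vad}.

\begin{lemma}\label{lem:decision}
Given any fixed oracle for $\SAP_c$, there is an efficient $(M,\eta,L)$-weak learner with $M,1/\eta\le\poly(F)$ and $L\le\poly(F)\log n$. Its queries have length $\poly(F)$.
\end{lemma}
\begin{proof}
For a large integer constant $c'$, put $\rho=w^{c'}$ and $t=16w^6\rho^4$, where $w=O(F\log2F)$ is chosen so that
\begin{equation}\label{eq:w}
2^w\ge10(2wt+1)^F.
\end{equation}
Every query will have $d=w$ and will concern integer relations among at most $w$ vectors in $[-t,t]^F$. By \eqref{eq:w}, its length is bounded by a polynomial in $w$ that does not depend on $c'$. So for large $c'$, a yes answer guarantees a vector of length at most $\rho$ outside the subspace.

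Let $p$ be a prime between $10w^3t^2$ and $20w^3t^2$, and let $N=wp$. We describe a test on vectors $a_i=\phi(x_i)$ with labels $y_i$, for $i\in[N]$. A \emph{relation} is a vector $z$ with $\sum_iz_ia_i=0$.

\emph{Step 1: selecting a core without using labels.} Identify $[N]$ with $[w]\times\Z_p$. The $p^2$ graphs of affine functions $[w]\to\Z_p$, called lines, pairwise share at most one point. Process each line separately. Repeatedly delete from it a point $i$ if the oracle answers no for the lattice of relations supported on its remaining points, with $E=\{z:z_i=0\}$. Call what remains an \emph{edge}.

By \eqref{eq:w}, two subsets of a line have the same sum, so the line supports a nonzero relation with entries in $\{0,\pm1\}$. Its support is never deleted, and it has at least two points because all $a_i\ne0$. Moreover, for each point $i$ of an edge, the edge supports an integer relation with $z_i\ne0$ and $\|z\|\le\rho$.

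Next, repeatedly remove a point that lies in fewer than $p/w$ edges, together with those edges. Fewer than $Np/w=p^2$ edges are lost. A nonempty set $T$ remains in which every point $i$ lies in at least $p/w$ edges contained in $T$. These edges meet only at $i$, so $|T|\ge p/w$. Normalize their relations to have $z_i=1$ and average them. This gives a real relation
\begin{equation}\label{eq:spread}
e_i-\sigma_i,\qquad\operatorname{supp}\sigma_i\subseteq T,\qquad\|\sigma_i\|_\infty\le\rho w/p.
\end{equation}

\emph{Step 2: the test.} Draw $w$ batches, each of $t$ independent uniform points of $T$. Let $u_l$ be the sum of $y_ia_i$ over batch $l$. Accept if the oracle answers yes for the lattice $\{\xi\in\Z^w:\sum_l\xi_lu_l=0\}$ with $E=\{\xi:\sum_l\xi_l=0\}$.

Suppose first that the labels are independent uniform signs. All draws are distinct with probability at least $1-(wt)^2/(2|T|)\ge0.95$. In that case the law of $(u_1,\dots,u_w)$ is invariant under sign changes. If two signings of fixed vectors have the same total, the terms on which they differ sum to zero. Hence at most $(2wt+1)^F\le2^w/10$ signings have no nonempty zero-sum subfamily. Any such subfamily forces acceptance, so the test accepts with probability at least $0.85$.

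Now let the labeled nodes come from an $M$-rigid set, where $K=Nwt\rho$ and $M=11NKw\rho$. We show that the test accepts with probability below $1/2$. Suppose not. On acceptance, choose $\xi$ in the lattice with $\sum_l\xi_l\ge1$ and $\|\xi\|\le\rho$. On rejection, put $\xi=0$. Then $\mu=\E\sum_l\xi_l$ lies in $[1/2,w\rho]$. Let $I_{lo}$ be draw $o$ of batch $l$. The vector $\sum_{l,o}\xi_ly_{I_{lo}}e_{I_{lo}}$ is always an integer relation of length at most $wt\rho$. Its expectation, multiplied by $|T|/t$, is $\sum_{i\in T}y_ic_ie_i$, where
\[
c_i=\frac1t\sum_{l,o}\E[\xi_l\mid I_{lo}=i]=\mu+\frac1t\sum_{l,o}g_{lo}(i),\qquad
g_{lo}(i)=\E[\xi_l\mid I_{lo}=i]-\E\xi_l.
\]
The draws are independent, so Bessel's inequality gives $\sum_o\E[g_{lo}(I_{lo})^2]\le\operatorname{Var}\xi_l\le\rho^2$. By Cauchy--Schwarz, the average of $|c_i-\mu|$ over $T$ is at most $w\rho/\sqrt t$. Use \eqref{eq:spread} to form the real relation
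\[
\zeta=\sum_{i\in T}y_ic_ie_i-\sum_{i\in T}y_i(c_i-\mu)(e_i-\sigma_i)
=\mu\sum_{i\in T}y_ie_i+\sum_{i\in T}y_i(c_i-\mu)\sigma_i.
\]
The entries of the last sum have absolute value at most $N(w\rho/\sqrt t)(\rho w/p)=1/4$. Thus $1/4\le y_i\zeta_i\le w\rho+1/4$ on $T$.

The vector $\zeta$ lies in the span of integer relations of length at most $wt\rho$ that are supported on $T$. Express $8K\zeta$ in a basis chosen from these relations, and round the coefficients. This gives an integer relation $z$, supported on $T$ and within $K$ of $8K\zeta$. So $K\le y_iz_i\le11Kw\rho$ on $T$. Merging repeated nodes gives an $M$-exchange, a contradiction.

\emph{Step 3: prediction.} Draw $x_1,\dots,x_N$ independently from $P$. Let $\pi_i$ be the acceptance probability when the first $i$ labels are true and the others are random. Then $\pi_0-\pi_N\ge0.35$. The weak learner picks a uniform $i$, draws the other nodes, and gives them true labels before $i$ and random labels after $i$. It also fixes the coins of the test, as $wt$ uniform integers modulo $N!$.

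Let $A(x,b)\in\{0,1\}$ be the outcome of the test with node $x$ and label $b$ in position $i$, and put $h(x)=A(x,-1)-A(x,1)$. Then $y_xh(x)=A(x,-y_x)-A(x,y_x)$, whose expectation given $i$ is $2(\pi_{i-1}-\pi_i)$. We may therefore take $\eta=1/(2N)$. The hypothesis is described by $\poly(F)\log n$ bits.
\end{proof}

\begin{theorem}\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Some randomized learner, on every clustering determined by $\Phi$ with at most $k$ exceptions, uses $\poly(k,F,\log n,\log|\Phi|,1/\epsilon)$ labeled nodes and time $\poly(n,k,F,|\Phi|,1/\epsilon)$, and errs on at most $\epsilon n$ nodes with probability at least $2/3$.
\item[(b)] Such a learner exists for equal representation instances and $\epsilon=1/20$.
\item[(c)] For some constant $c$, $\SAP_c$ has a bounded-error randomized polynomial-time algorithm.
\end{enumerate}
\end{theorem}
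\begin{proof}
Statement (b) is a special case of (a).

\emph{(c) implies (a).} Amplify the algorithm and fix its coins, so that with probability $0.9$ it is correct on all promise instances of length $\poly(F)$ at once. Apply Lemmas~\ref{lem:decision} and~\ref{lem:boost} with $\delta=0.1$. The first condition in \eqref{eq:cond} holds for some $m$ that is polynomial in $k,F,\log n,\log|\Phi|,1/\epsilon$. The right side $n_0$ of the second condition is polynomial in the same quantities. If $n\ge n_0$, we are done. Otherwise $O(n_0\log n)$ labeled nodes cover all of $V$ with probability $0.9$.

\emph{(b) implies (c).} We hide a shift by adding noise modulo a lattice, as in~\cite{GG}. Let $(\Lambda,E,d)$ be an instance of length $S$. The subspace $E$ is an intersection of at most $r$ rational hyperplanes, and a vector avoids $E$ exactly when it avoids one of them. So we may assume that $E$ is a hyperplane not containing $\Lambda$. Write $\Lambda=\Lambda_0\oplus\Z u$ with $\Lambda_0=\Lambda\cap E$. In a lattice vector of length at most $d$, the coefficient of $u$ has absolute value at most a computable bound $J_0=2^{\poly(S)}$.

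Let $N=\poly(S)$ be a large power of two, $H=400N$ and $K=2H^2rd$. For each power of two $J\le2HJ_0$, perform the following experiment. For $x\in[N]$, draw independently and uniformly $y_x\in\{\pm1\}$, $J_x\in[J]$ and $\nu_x\in\{-K,\dots,K\}^r$. Reduce
\[
y_xJ_xu+\nu_x\pmod{\Lambda_0}
\]
to a canonical representative, using a fixed basis of $\Lambda_0$. Let $a_x$ list its digits in two's complement, so that the representative is a linear function of $a_x$. The number of digits is $G=\poly(S,\log N)$. Apply Lemma~\ref{lem:gadget} and run the learner within its time and sample bounds. Since $m=\poly(G,\log N)$, we can choose $N$ so that $m+G\log_2(2N+1)\le N/10$. Say that the experiment \emph{succeeds} if the learner errs on fewer than $N/4$ of the first $N$ nodes.

Choose $c$ so that $NK\sqrt r\le S^cd$, and consider a no instance. A nonempty zero-sum subfamily $Z$ of the $y_xa_x$ would give
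\[
\sum_{x\in Z}y_x\nu_x\in-\Big(\sum_{x\in Z}J_x\Big)u+\Lambda_0\subseteq\Lambda\setminus E.
\]
This vector has length at most $NK\sqrt r$, which is impossible. By Lemma~\ref{lem:gadget}(i), every experiment succeeds with probability at least $2/3$.

In a yes instance, there is $v\in ju+\Lambda_0$ with $1\le j\le J_0$ and $\|v\|\le d$. Consider a value $J\in[Hj,2Hj]$. Write $y_xJ_x=jA+A'$ with $0\le A'<j$, so that $|A|\le2H+1$. Then
\[
y_xJ_xu+\nu_x\equiv A'u+(Av+\nu_x)\pmod{\Lambda_0}.
\]
The shift by $Av$ changes the law of $\nu_x$ by at most $(2H+1)rd/(2K+1)\le1/H$ in total variation. For either label, $A'$ is within $j/J\le1/H$ of uniform. So the joint law of all $a_x$ and $y_x$ is within $2N/H=1/200$ of a law in which the $a_x$ are independent of $y$. By Lemma~\ref{lem:gadget}(ii), this experiment succeeds with probability at most $1/200+o(1)$. Estimating the success probability for each $J$ by repetition decides the instance.
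\end{proof}

\head{Discussion.} The output in Theorem~\ref{thm:main} matches the expert's count in every cluster to within $\epsilon n$, for every subset of $V$, including groups that were never recorded. In particular, it estimates the group fractions that the expert attains in clusters much larger than $\epsilon n$. It need not satisfy the constraint exactly, and it does not name the constraint, since different constraints can have the same optimum. The results are asymptotic. We have not optimized the polynomial factors and report no experiments.

\section{Summary and Future Work}
We studied how to learn a uniquely optimal fair clustering, under an arbitrary count constraint, from noiseless and globally informative random demonstrations. For fixed $k$ and $\epsilon$, polylogarithmically many demonstrations suffice in polynomial time for profiles of length up to $(\log n)^{3-o(1)}$. The exponent is optimal under subexponential LWE. For profiles of any length, efficient learning from few demonstrations is equivalent to deciding the subspace avoiding problem with a polynomial gap.

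Three questions remain open. We do not know whether the same threshold holds for constant-size demonstrations that do not name their clusters. Our weak learners need correct labels, so noisy experts call for new ideas. Finally, it would be interesting to replace the subspace avoiding problem in Theorem~\ref{thm:equiv} by the gap shortest vector problem.

\end{document}
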